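# Circular Predictive Coding Reaches Every Well-Posed Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular predictive coding network computes by relaxing an energy defined on a loop of layers. Salvatori and Forasassi proved that the gradient flow of this energy reaches the fixed point of a deep equilibrium model when every layer is a $C^2$ contraction. We replace this hypothesis by an exact condition, and extend the conclusion to gradient descent with a constant step. Call an equilibrium model well posed, with sensitivity $K$, if its fixed point is unique and $K$-Lipschitz in the biases. We prove that (i) this holds if and only if the energy always decays at least as fast as $e^{-2t/K^2}$ along the flow, even with nonsmooth activations; (ii) in well-posed networks with linear synapses and activations such as ReLU, gradient descent converges linearly from every initialization, and for standard layers a step of order $1/K$ suffices, whatever the width, depth and curvature; and (iii) this order is optimal, so the worst-case number of steps is of order $K^3$, against $K^2$ in linear networks. Some structure on the layers is necessary for (ii): we construct a loop of smooth contractions on which every constant step size has a divergent trajectory.

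## 1 Introduction

Predictive coding (PC) performs inference by minimizing a sum of local prediction errors (Rao and Ballard, 1999), and can do so on graphs with cycles (Salvatori et al., 2022). Salvatori and Forasassi (2026) use one such cycle as a source of depth. Their inference theorem assumes that every map of the loop is $C^1$ and $q$-Lipschitz, with $q<1$. It concludes that the only stationary point of the energy is the fixed point of a deep equilibrium model (DEQ) (Bai et al., 2019), and that the gradient flow converges to it if the maps are $C^2$.

This guarantee has three limits. Contraction of every layer is restrictive, and their larger experiments give it up. Smoothness excludes ReLU. Finally, the result is about continuous time, and their Remark 3 asks that a discretization be adapted to the curvature of the energy. For ReLU this curvature is infinite, and even for smooth activations it can grow with the errors. This leads to the following question:

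> **Question.** Which equilibrium models can be computed by relaxing the predictive coding energy, and how many steps does the relaxation need?

The answer depends on the sensitivity $K$ of the fixed point to the biases. Our contributions are the following:

- We prove that the flow converges at a uniform exponential rate exactly when the DEQ is well posed, and we determine the rate. This includes loops with expansive layers, and loops whose fixed-point iteration oscillates.
- We prove global linear convergence of gradient descent with a constant step, for networks with linear synapses and possibly nonsmooth activations. Our main technical result is an explicit step size of order $1/K$ for standard layers. For ReLU networks, uniqueness of the DEQ fixed point for all biases is necessary and sufficient.
- We show that a step larger by a constant factor can create an attracting cycle, and that the hypotheses of Salvatori and Forasassi do not guarantee any globally convergent constant step.

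## 2 Background

### 2.1 Predictive Coding Graphs

Fix the input, and stack the free value nodes, output included, into $x\in\mathbb R^n$. Let $S(x)$ stack the predictions that these nodes receive from their parents. The errors and the energy are

$$r(x)=x-S(x),\qquad E(x)=\tfrac12\|r(x)\|^2 .$$

**Inference.** The value nodes follow the gradient flow, or gradient descent with a step size $\eta>0$:

$$\dot x=-\nabla E(x),\qquad\qquad x^{k+1}=x^k-\eta\nabla E(x^k). \tag{1}$$

At a kink of an activation we allow any slope between the two one-sided derivatives. Our convergence results hold for all such choices.

### 2.2 Deep Equilibrium Models

A circular network $M$ has predictions $\hat x_i=\phi_i(x_{i-1})$ for $1\le i\le L$, with $x_0\equiv x_L$, and a decoder $\hat x_{\mathcal O}=d(x_L)$. The associated DEQ $M'$ solves $z=f(z)$, where $f=\phi_L\circ\cdots\circ\phi_1$. By substitution, $r(x)=0$ if and only if $x_L=f(x_L)$ and the other value nodes are the latent variables and the output of $M'$. We therefore call the zeros of $r$ the *equilibria* of $M'$, and use the same term on any graph.

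## 3 Methods

We write the predictions with their biases $b\in\mathbb R^n$ and $c\in\mathbb R^m$ made explicit:

$$S(x)=G\big(x,\varphi(H(x)+c)\big)+b. \tag{2}$$

Here $G$ and $H$ are $C^1$. The activation $\varphi$ acts coordinatewise, is $1$-Lipschitz, and has a derivative of total variation at most $T$, where $T\ge1$. ReLU has $T=1$ and tanh has $T=2$, while GELU and SiLU qualify after rescaling. The case $m=0$ covers every $C^1$ network.

**Well-posedness.** We say that $M'$ is *well posed with sensitivity at most $K$* if it has exactly one equilibrium $x^*(b,c)$ for all $b,c$, and

$$\|x^*(b,c)-x^*(b',c)\|\le K\|b-b'\| .$$

The definition does not ask that any solver converge.

**Layers.** The network has *linear synapses* if $G$ and $H$ are linear. In this case

$$r(x)=Bx-W\varphi(Hx+c)-b,\qquad \Lambda:=\|B\|+\|W\|\,\|H\|, \tag{3}$$

for matrices $B,W,H$. This covers the layers $\varphi(W_ix_{i-1}+c_i)$, two-layer perceptrons, skip connections and linear decoders.

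The network has *standard layers* if also $H=I$. These are the layers $W_i\varphi(x_{i-1})+b_i$ of Whittington and Bogacz (2017), with optional linear terms. A plain loop of such layers has $\Lambda=1+\max_i\|W_i\|$.

## 4 Theoretical Results

This section states the results and explains the ideas behind them. The formal statements and the proofs are in Appendix A.

Every state $x$ is an equilibrium of the model whose bias is shifted by $r(x)$. Well-posedness therefore says that $r$ has a $K$-Lipschitz inverse. This forces $\|\nabla E\|\ge\|r\|/K$ at every state, so the flow cannot stall.

**Theorem 1 (Inference).** *$M'$ is well posed with sensitivity at most $K$ if and only if, for all biases, every trajectory of the flow satisfies $E(x(t))\le e^{-2t/K^2}E(x(0))$. In this case:*

1. *the energy has exactly one stationary point $x^*$, and $E(x^*)=0$;*
2. *the value nodes of $x^*$ are the latent variables and the output of $M'$;*
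3. *from every initialization, $\|x(t)-x^*\|\le K\sqrt{2E(x(0))}\,e^{-t/K^2}$.*

A loop of $q$-contractions has $K\le1/(1-q)$. Together with Proposition 2, which handles decoders that are not Lipschitz, this recovers the inference theorem of Salvatori and Forasassi, with a rate and without the $C^2$ hypothesis. Proposition 1 gives further examples, including monotone DEQs and loops whose Lipschitz constants have product less than one.

Discrete time is harder. A unit can jump back and forth across a kink, and a single step can raise the energy however small $\eta$ is. For standard layers, we discard the part of each step that a unit spends where the slope of $\varphi$ changes quickly. A maximal inequality shows that this changes the error vector by only $O(\eta\|r\|)$. The energy of the filtered errors, with one correction term, then decreases at every step.

**Theorem 2 (Discrete inference).** *Let $M$ have linear synapses, and let $M'$ be well posed with sensitivity at most $K$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, all biases and all initializations,*

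$$E(x^k)\le2\Big(1-\frac{\eta}{2K^2}\Big)^kE(x^0). \tag{4}$$

*For standard layers one can take $\eta_0=1/(300\,T\Lambda^3K)$.*

The equilibrium may lie on any number of kinks. For ReLU, the Lipschitz part of well-posedness is automatic (Proposition 3). Thus, if a ReLU model of the form (3) never has two equilibria, then it always has one, and gradient descent finds it.

In a well-posed linear network, every step below $2/\Lambda^2$ converges, however large $K$ is. The factor $1/K$ in Theorem 2 is nevertheless needed, and so is some restriction on the layers.

**Theorem 3 (Sharpness).**

1. *Among loops of standard ReLU layers with $\Lambda\le11$ and sensitivity at most $K$, where $K\ge15$, every step size $\eta\ge15/K$ fails on some network. With the best constant step for this class, reducing the energy by a factor $\epsilon$ takes $\Theta(K^3\log(1/\epsilon))$ steps in the worst case.*
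2. *For every $q\in(1/\sqrt2,1)$ there is a loop of $C^\infty$ $q$-contractions on which every constant step size has an unbounded trajectory. With a zero decoder, no such loop exists for $q<1/\sqrt2$.*

## 5 Related Works

The closest result is the inference theorem of Salvatori and Forasassi (2026), whose residual form of the energy we use throughout. For feedforward PC, Frieder and Lukasiewicz (2022) prove convergence for small weights and initializations, Mali et al. (2024) study stability for smooth activations, and Forasassi et al. (2027) obtain rates for small nudges near the free equilibrium.

Sufficient conditions for a unique DEQ equilibrium are due to El Ghaoui et al. (2021) and Winston and Kolter (2020), and Proposition 1(ii) and (iii) adapt their criteria. For ReLU, the link between uniqueness and invertibility of all slope matrices is classical in complementarity theory (Samelson et al., 1958), where $K$ appears as an error-bound constant (Chen and Xiang, 2006). Theorem 1 combines such ideas with global inversion (John, 1968) and the gradient inequality of Polyak (1963).

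The existence of $\eta_0$ uses the method of limiting differential inclusions (Davis et al., 2020), applied here at all scales at once. Measuring descent at a nearby point is also an established idea. Chzhen and Schechtman (2026) project the iterates onto strata, and obtain sublinear stationarity rates for semialgebraic functions, with exponents that depend on the stratification. Our filter is inspired instead by Lipschitz truncation (Acerbi and Fusco, 1984), and uses the form of the PC energy to obtain a dimension-free linear rate.

## 6 Conclusion

Energy relaxation computes the equilibrium of every well-posed model of the form (2). For standard layers of bounded norm, the sensitivity also determines the worst-case step size, up to a constant factor. Two questions remain open here. Our step size is not explicit when $H\neq I$. Also, the ReLU networks of Theorem 3 have expansive layers, so contractive ReLU loops may tolerate larger steps.

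## A Formal statements and proofs

### A.1 Setting

Norms are Euclidean for vectors and spectral for matrices.

**Assumption.** The predictions have the form (2), with $G,H\in C^1$. The function $\varphi$ is $1$-Lipschitz, and its distributional second derivative is a finite signed measure. We put $\nu=|\varphi''|$ and fix $T\ge\max\{1,\nu(\mathbb R)\}$.

**Slopes and Jacobians.** The one-sided derivatives $\varphi'_\pm$ exist everywhere and are the one-sided limits of $\varphi'$. They differ at countably many points at most, which we call *kinks*. Let $\partial\varphi(z)$ be the closed interval between $\varphi'_-(z)$ and $\varphi'_+(z)$. This map is upper semicontinuous and has connected values, so the closure $\mathcal S$ of $\bigcup_z\partial\varphi(z)$ is an interval contained in $[-1,1]$. Define

$$\mathcal A_c(x)=\big\{I-\partial_1G-\partial_2G\,\operatorname{diag}(s)\,J_H(x)\ :\ s_j\in\partial\varphi(H_j(x)+c_j)\big\},$$

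where the derivatives of $G$ are taken at $(x,\varphi(H(x)+c))$. This set is convex, compact, upper semicontinuous in $(x,c)$, and independent of $b$.

**The dynamics.** In (1), $\nabla E(x)$ stands for any vector $A^\top r(x)$ with $A\in\mathcal A_c(x)$. A state is *stationary* if one of these vectors is zero. Trajectories of the flow are absolutely continuous and satisfy (1) almost everywhere.

**Classical tools.** We use the following three facts.

- **(F1)** A differential inclusion on $\mathbb R^n$ whose right side is upper semicontinuous, with nonempty convex compact values, has a local solution from every point. Solutions can be continued as long as they stay bounded (Aubin and Cellina, 1984, Chapter 2).
- **(F2)** If $r:\mathbb R^n\to\mathbb R^n$ is a local homeomorphism and $\liminf_{y\to x}\|r(y)-r(x)\|/\|y-x\|\ge1/K$ for all $x$, then $r$ is a bijection with a $K$-Lipschitz inverse (John, 1968).
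- **(F3)** Let $\nu^*(t)$ be the supremum of $\nu(J)/|J|$ over bounded open intervals $J\ni t$. Then $|\{\nu^*>\lambda\}|\le2\nu(\mathbb R)/\lambda$ for $\lambda>0$. This is the Hardy–Littlewood inequality (Garnett, 1981, Chapter I).

The proofs also rely on three lemmas. The first two concern the Jacobians, and the third constructs the filter.

**Lemma 1 (Chain rule).** *If $z(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}\varphi(z(t))=s\,\dot z(t)$ for all $s\in\partial\varphi(z(t))$. Consequently, $\frac d{dt}E=-\|\dot x\|^2$ almost everywhere along the flow.*

*Proof.* Away from kinks this is the usual chain rule. On each level set of $z$ we have $\dot z=0$ almost everywhere. As the kinks are countable and $\varphi$ is Lipschitz, both sides vanish at almost every time at which $z(t)$ is a kink. It follows that $\dot r=A\dot x$ for all $A\in\mathcal A_c(x)$, almost everywhere. Choose the $A$ for which $\dot x=-A^\top r$. ∎

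**Lemma 2 (Sensitivity).** *$M'$ is well posed with sensitivity at most $K$ if and only if, for all $x$ and $c$, every $A\in\mathcal A_c(x)$ is invertible with $\|A^{-1}\|\le K$.*

*Proof.* Well-posedness says that, for every $c$, the map $r$ is a bijection with a $K$-Lipschitz inverse.

*Necessity.* Fix $A\in\mathcal A_c(x)$ and a vector $v$. Put $z=H(x)+c$, and write the slopes of $A$ as $s_j=\lambda_j\varphi'_-(z_j)+(1-\lambda_j)\varphi'_+(z_j)$ with $\lambda_j\in[0,1]$. For $t>0$ let $w^t=H(x+tv)-H(x)$. Choose $c^t$ so that the interval between $H_j(x)+c^t_j$ and $H_j(x+tv)+c^t_j$ is

$$\big[z_j-\lambda_j|w^t_j|,\ z_j+(1-\lambda_j)|w^t_j|\big].$$

As $t\to0$ we have $c^t\to c$, and the $j$-th activation changes by $s_jw_j^t+o(t)$ between the two states. Since $G$ and $H$ are $C^1$, the errors with bias $c^t$ satisfy $r(x+tv)-r(x)=tAv+o(t)$. Hence $\|Av\|\ge\|v\|/K$.

*Sufficiency.* Secant slopes of $\varphi$ near $z_j$ are within $o(1)$ of $\partial\varphi(z_j)$. Therefore, as $y,y'\to x$,

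$$r(y)-r(y')=A(y-y')+o(\|y-y'\|)$$

for some $A\in\mathcal A_c(x)$ that depends on $y$ and $y'$. So $r$ is locally injective, and it is a local homeomorphism by invariance of domain. The same expansion gives the lower bound required by (F2). ∎

With linear synapses, write $A(s)=B-W\operatorname{diag}(s)H$. Since $c$ is arbitrary, Lemma 2 shows that well-posedness with sensitivity at most $K$ is equivalent to

$$\sigma_{\min}(A(s))\ge1/K\qquad\text{for all }s\in\mathcal S^m. \tag{5}$$

**Lemma 3 (Filter).** *There are measurable functions $\chi_\tau:\mathbb R\to[0,1]$, indexed by $\tau\ge0$, with $\chi_0=1$ and the following properties.*

*(i) $\int_{\mathbb R}|\chi_\tau-\chi_{\tau'}|\le6T|\tau-\tau'|$.*

*(ii) If $\chi_\tau(t)>0$ and $\varphi'(t)$ exists, then $\tau|\varphi'(t)-s|\le|t-z|$ for all $z$ and all $s\in\partial\varphi(z)$.*

*Proof.* For $\tau>0$ define

$$1-\chi_\tau(t)=\int_\tau^{e\tau}\mathbf 1\{u\,\nu^*(t)>1\}\,\frac{du}{u}.$$

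This lies in $[0,1]$, and the substitution $u=\tau u'$ shows that it is nondecreasing in $\tau$. By (F3), $|\{u\nu^*>1\}|\le2Tu$. For $0\le\tau'\le\tau$, Tonelli's theorem gives

$$\int_{\mathbb R}(\chi_{\tau'}-\chi_\tau)\le\int_{e\tau'}^{e\tau}|\{u\nu^*>1\}|\,\frac{du}u\le2eT(\tau-\tau'),$$

which proves (i). For (ii) we may assume $\tau>0$, and then $\chi_\tau(t)>0$ implies $\nu^*(t)\le1/\tau$. Every bounded open interval $J$ containing $t$ and $z$ satisfies $|\varphi'(t)-s|\le\nu(J)\le|J|/\tau$. Let $|J|$ decrease to $|t-z|$. ∎

### A.2 Inference

**Theorem 4 (Formal version of Theorem 1).** *Under the Assumption, the following are equivalent for each $K>0$.*

*(a) $M'$ is well posed with sensitivity at most $K$.*

*(b) For all $b,c$, every trajectory satisfies $E(x(t))\le e^{-2t/K^2}E(x(0))$ on its interval of existence.*

*If they hold, the equilibrium $x^*$ of $M'$ is the only stationary point. All trajectories then extend to $[0,\infty)$, and satisfy $\|x(t)-x^*\|\le K\sqrt{2E(x(0))}\,e^{-t/K^2}$.*

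*Proof.* *Consequences of (a).* Lemma 2 gives $\|A^\top r\|\ge\|r\|/K$, so the stationary points are exactly the zeros of $r$. Lemma 1 gives $\dot E\le-2E/K^2$, and hence (b). Since $r^{-1}$ is $K$-Lipschitz,

$$\|x-x^*\|\le K\|r(x)\|. \tag{6}$$

This gives the distance bound and, by (F1), global existence.

*Invertibility under (b).* Suppose that $A\in\mathcal A_c(x)$ is singular. Choose $b$ so that $r(x)$ is a nonzero element of $\ker A^\top$. The constant trajectory at $x$ then contradicts (b).

*The bound away from kinks.* If no coordinate of $H(x)+c$ is a kink, then $\mathcal A_c(x)=\{A\}$. By Lemma 1 and upper semicontinuity, the energy along a trajectory from $x$ has derivative $-\|A^\top r(x)\|^2$ at $t=0$. So (b) gives $\|A^\top r(x)\|\ge\|r(x)\|/K$. Varying $b$ makes $r(x)$ arbitrary, and hence $\|A^{-1}\|\le K$.

*The bound at kinks.* Approach each $c_j$ from a chosen side while avoiding kinks. This extends the bound to the matrices whose slopes are all one-sided derivatives. Now vary a single slope within its interval. The matrix moves along a segment $A+tuv^\top$ of invertible matrices, whose inverses are

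$$A^{-1}-\frac{t}{1+t\,v^\top A^{-1}u}\,A^{-1}uv^\top A^{-1}.$$

The denominator does not vanish, so the scalar coefficient is monotone in $t$. By convexity, the norm of the inverse is largest at an endpoint. Treating the slopes one at a time gives $\|A^{-1}\|\le K$ on all of $\mathcal A_c(x)$, and Lemma 2 gives (a). ∎

The next two statements show which models the theorem covers. Their Lipschitz bounds are understood to be uniform in the biases.

**Proposition 1 (Well-posed families).** *Each of the following conditions implies well-posedness.*

*(i) The network is a loop with Lipschitz maps and decoder, and $f$ is $\kappa$-Lipschitz in some fixed norm for all biases, with $\kappa<1$. This holds when the Lipschitz constants of the loop maps have product less than one.*

*(ii) The coordinates split into blocks such that $\|S_i(x)-S_i(y)\|\le\sum_j\Gamma_{ij}\|x_j-y_j\|$, where $\Gamma\ge0$ has spectral radius less than one. In this case $K\le\|(I-\Gamma)^{-1}\|$.*

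*(iii) $S(x)=\varphi(Ux+c)+b$, where $\varphi$ is nondecreasing and $v^\top Uv<\|v\|^2$ for all $v\ne0$.*

*Proof.* (i) Banach's theorem gives a unique fixed point $z$ of $f$. Replacing $b$ by $b'$ changes $f$ by at most $C\|b-b'\|$, for a constant $C$. It therefore changes $z$ by at most $C\|b-b'\|/(1-\kappa)$. The other value nodes are Lipschitz functions of $(z,b)$.

(ii) The vector $v=(I-\Gamma)^{-1}\mathbf 1$ is positive and satisfies $\Gamma v<v$. So $S$ is a contraction in the norm $\max_i\|x_i\|/v_i$. Let $\delta$ and $\beta$ list the block norms of $x^*(b,c)-x^*(b',c)$ and of $b-b'$. Then $\delta\le\Gamma\delta+\beta$, whence $\delta\le(I-\Gamma)^{-1}\beta$.

(iii) If $v=\operatorname{diag}(s)Uv$ with $s\in[0,1]^n$, then $v_j(Uv)_j\ge v_j^2$ for every $j$, so $v=0$. Compactness gives (5) for some $K$. ∎

For a loop of $q$-contractions, $\Gamma$ is $q$ times a permutation matrix, which gives $K\le1/(1-q)$. Item (iii) includes $S(x)=\mathrm{ReLU}(1-2x)$, whose fixed-point iteration from zero alternates between $0$ and $1$.

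**Proposition 2 (Arbitrary decoders).** *Suppose that the loop without its output vertex is well posed, and that $d$ is $C^1$. Then the equilibrium of $M'$ is the only stationary point of $E$, and every trajectory converges to it exponentially.*

*Proof.* Let $K_0$ bound the sensitivity of the loop. If $d$ is $\ell$-Lipschitz, the whole network has sensitivity at most $(1+\ell)K_0+1$, and Theorem 4 applies.

In general, $E$ does not increase along a trajectory. By (6), applied to the loop, the loop state stays in a ball around its equilibrium. Multiply $d$ by a smooth compactly supported cutoff that equals one near all values of $x_L$ in this ball. The new decoder is Lipschitz, and neither the trajectory nor the equilibrium changes. Stationary points are covered because they are constant trajectories. ∎

**Remark 1 (Learning).** Suppose that the maps are $C^2$ near $x^*$, jointly in the state and the parameters, and that the cost is $C^2$. The Hessian of $E$ at $x^*$ is then $A^\top A\succeq K^{-2}I$. Positive definiteness is the remaining hypothesis in the formal version of Theorem 2 of Salvatori and Forasassi (2026). Their identification of equilibrium propagation with the implicit gradient therefore holds for all such well-posed models.

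### A.3 Discrete inference

**Theorem 5 (Formal version of Theorem 2).** *Let the Assumption hold, let $r$ have the form (3), and suppose (5). Consider any sequence $x^{k+1}=x^k-\eta A_k^\top r(x^k)$ with $A_k\in\mathcal A_c(x^k)$.*

*(i) If $H=I$ and $0<\eta\le1/(300\,T\Lambda^3K)$, then (4) holds for all $k$.*

*(ii) For general $H$, there is $\eta_0>0$, depending only on $B,W,H,\varphi$ and $K$, such that (4) holds whenever $0<\eta\le\eta_0$.*

*In both cases $x^k\to x^*$ linearly, by (6).*

*Proof of (i).* Translating $x$ and changing $b$ lets us take $c=0$. Dividing $B,W,b$ by $\Lambda$ and multiplying $\eta$ by $\Lambda^2$ leaves the iterates unchanged, and replaces $K$ by $\Lambda K$. We may thus assume that $\|B\|+\|W\|=1$. Put $\sigma=1/K\le1$ and $\gamma=24T\eta$, so that

$$\eta\le1/300,\qquad\gamma\le0.08\,\sigma .$$

*Step 1: the filtered error.* For $\rho\in\mathbb R^n$ set $\tau_j=4\eta|(W^\top\rho)_j|$, and define

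$$P_j(\rho,x)=\int_{-\infty}^{x_j}(1-\chi_{\tau_j}),\qquad Q_j(\rho,x)=\int_{-\infty}^{x_j}(1-\chi_{\tau_j})\,\varphi' .$$

By Lemma 3(i), the maps $P(\cdot,x)$ and $Q(\cdot,x)$ are $\gamma$-Lipschitz and vanish at zero. By Banach's theorem, there is a unique $\rho=\rho(x)$ with

$$\rho=r(x)-BP(\rho,x)+WQ(\rho,x). \tag{7}$$

Writing $p=P(\rho,x)$, we have

$$\|\rho-r(x)\|\le\gamma\|\rho\|,\qquad\|p\|\le\gamma\|\rho\|. \tag{8}$$

*Step 2: the Lyapunov function.* Let $\mu_j(\rho)$ be the point closest to zero in the interval

$$\big\{(B^\top\rho)_j-s\,(W^\top\rho)_j\ :\ s\in\mathcal S\big\}. \tag{9}$$

Then $\mu(\rho)=A(s)^\top\rho$ for some $s\in\mathcal S^n$, so $\sigma\|\rho\|\le\|\mu(\rho)\|\le\|\rho\|$.

The number $\mu_j$ is the median of zero and the two endpoints of (9). Adding $v$ to $\rho$ therefore changes it by at most $|(B^\top v)_j|+|(W^\top v)_j|$, so $\mu$ is $1$-Lipschitz. Define

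$$\Phi(x)=\tfrac12\|\rho\|^2+\langle\mu(\rho),p\rangle .$$

By (8), we have $0.42\|\rho\|^2\le\Phi\le0.58\|\rho\|^2$ and $0.92\|\rho\|\le\|r\|\le1.08\|\rho\|$. Hence

$$0.7\,E\le\Phi\le1.4\,E. \tag{10}$$

*Step 3: the effect of one update.* Let $x^+=x-\eta g$, where $g=A(s)^\top r(x)$ and $s_j\in\partial\varphi(x_j)$. The quantities $\rho,p,\mu,\tau$ are evaluated at $x$, and $\Delta$ denotes the change from $x$ to $x^+$. Put

$$y_j=\int_{x_j}^{x_j^+}\chi_{\tau_j},\qquad a_j=\int_{x_j}^{x_j^+}\chi_{\tau_j}\varphi' .$$

Then $|a_j|\le|y_j|$, and $y_j=-\eta\alpha_jg_j$ for some $\alpha_j\in[0,1]$. In (7) and in the definition of $p$, first change $x$ and then change $\rho$. This gives

$$\Delta\rho=By-Wa+\xi,\qquad\Delta p_j=-\eta(1-\alpha_j)g_j+\xi'_j,\qquad\|\xi\|,\|\xi'\|\le\gamma\|\Delta\rho\|.$$

In particular, $\|\Delta\rho\|\le\|y\|/0.92$. Substitute these expressions into the identity

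$$\Delta\Phi=\langle\rho,\Delta\rho\rangle+\tfrac12\|\Delta\rho\|^2+\langle\mu,\Delta p\rangle+\langle\Delta\mu,p+\Delta p\rangle .$$

We have $\|\Delta\mu\|\le\|\Delta\rho\|$, and (8) at $x^+$ gives $\|p+\Delta p\|\le\gamma(\|\rho\|+\|\Delta\rho\|)$. Therefore

$$\Delta\Phi\le X+3\gamma\|\rho\|\|\Delta\rho\|+(\tfrac12+\gamma)\|\Delta\rho\|^2\le X+4\gamma\|\rho\|\|y\|+\|y\|^2, \tag{11}$$

where

$$X=\langle\rho,By-Wa\rangle-\eta\sum_j(1-\alpha_j)\mu_jg_j .$$

*Step 4: the main term.* Let $w=W^\top\rho$, $\tilde g=A(s)^\top\rho$ and $\zeta=\tilde g-g$. By (8), $\|\zeta\|\le\gamma\|\rho\|$. In this notation,

$$X=-\eta\sum_j\big[\alpha_j\tilde g_jg_j+(1-\alpha_j)\mu_jg_j\big]-\sum_jw_j(a_j-s_jy_j).$$

Integrating Lemma 3(ii), with $z=x_j$, against $\chi_{\tau_j}$ gives $\tau_j|a_j-s_jy_j|\le\eta|g_j||y_j|$. Since $\tau_j=4\eta|w_j|$, this reads

$$|w_j|\,|a_j-s_jy_j|\le\tfrac14\eta\,\alpha_jg_j^2 .$$

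The number $\tilde g_j$ belongs to the interval (9), so $\tilde g_j^2\ge\mu_j^2$ and $\mu_j\tilde g_j\ge\mu_j^2$. It follows that

$$\tilde g_jg_j=\tfrac12(g_j^2+\tilde g_j^2-\zeta_j^2)\ge\tfrac12(g_j^2+\mu_j^2-\zeta_j^2),\qquad\mu_jg_j\ge\mu_j^2-\mu_j\zeta_j\ge\tfrac12(\mu_j^2-\zeta_j^2).$$

Summing over $j$, and using $\eta\alpha_jg_j^2\ge y_j^2/\eta$, we obtain

$$X\le-\frac{\|y\|^2}{4\eta}-\frac\eta2(\sigma^2-\gamma^2)\|\rho\|^2. \tag{12}$$

*Step 5: descent.* We have $\frac1{4\eta}-1\ge\frac1{5\eta}$ and $4\gamma\|\rho\|\|y\|\le\frac{\|y\|^2}{5\eta}+20\eta\gamma^2\|\rho\|^2$. So (11) and (12) give

$$\Delta\Phi\le-\frac\eta2(\sigma^2-41\gamma^2)\|\rho\|^2\le-0.36\,\eta\sigma^2\|\rho\|^2\le-\frac{\eta\sigma^2}{2}\,\Phi .$$

Iterating this inequality and using (10) proves (4). ∎

*Proof of (ii).* *Step 1: a claim that is uniform in the scale.* There is an integer $N$ with the following property. Let $\|u\|=1$, let $h>0$, let the biases be arbitrary, and let

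$$x^{k+1}=x^k-hA_k^\top u_k,\qquad A_k\in\mathcal A_c(x^k),\qquad\|u_k-u\|\le1/N\qquad(0\le k<N).$$

Then

$$\langle u,r(x^N)-r(x^0)\rangle\le-\frac{Nh}{2K^2}. \tag{13}$$

To prove this, suppose that there is a counterexample for every $N$. The Jordan decomposition of $\varphi'$ gives $\varphi=\varphi^1-\varphi^2$, with $\varphi^1,\varphi^2$ convex and Lipschitz. Each $s\in\partial\varphi(z)$ splits as $s^1-s^2$ with $s^i\in\partial\varphi^i(z)$, by taking the same convex combination of one-sided derivatives.

In the $N$-th counterexample, put $\ell=Nh$ and $z=Hx^0+c$, and define

$$y_N(t)=\frac{x^{\lfloor Nt\rfloor}-x^0}{\ell}\quad(0\le t\le1),\qquad\psi^i_{N,j}(v)=\frac{\varphi^i(z_j+\ell v)-\varphi^i(z_j)}\ell .$$

Let $s_N(t)=s_N^1(t)-s_N^2(t)$ be the slopes used at step $\lfloor Nt\rfloor$. Then $y_N(t)=-\int_0^tA(s_N)^\top u+O(1/N)$.

Along a subsequence, the unit vectors converge to a limit, again called $u$. Also, $\psi^i_{N,j}\to\psi^i_j$ locally uniformly, and $s^i_N\to s^i$ weak-$*$ in $L^\infty$. The limit $s=s^1-s^2$ takes values in the convex set $\mathcal S^m$. Since $A$ is affine in $s$, the curves $y_N$ converge uniformly to a Lipschitz curve $y$ with $\dot y=-A(s)^\top u$.

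For every $v$, convexity gives

$$\psi^i_{N,j}(v)\ge\psi^i_{N,j}\big((Hy_N)_j\big)+s^i_{N,j}\,\big(v-(Hy_N)_j\big).$$

Integrate this against nonnegative functions of $t$, pass to the limit, and let $v$ range over the rationals. We find that $s^i_j(t)\in\partial\psi^i_j((Hy(t))_j)$ for almost every $t$.

The chain rule of Lemma 1 holds, with the same proof, for the convex Lipschitz functions $\psi^i_j$. With $\psi=\psi^1-\psi^2$, the left side of (13), divided by $\ell$, therefore converges to

$$\langle u,By(1)-W\psi(Hy(1))\rangle=\int_0^1\langle u,A(s)\dot y\rangle\,dt=-\int_0^1\|A(s)^\top u\|^2dt\le-\frac1{K^2}.$$

This contradicts the failure of (13) for large $N$.

*Step 2: blocks of $N$ updates.* Write $r_k=r(x^k)$. We may assume $r_0\neq0$. Since $\|r_{k+1}-r_k\|\le\eta\Lambda^2\|r_k\|$, the condition $2N\eta\Lambda^2\le1/N$ implies

$$\|r_k-r_0\|\le\big((1+\eta\Lambda^2)^N-1\big)\|r_0\|\le2N\eta\Lambda^2\|r_0\|\qquad(k\le N).$$

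Apply (13) with $u_k=r_k/\|r_0\|$, $u=u_0$ and $h=\eta\|r_0\|$. If $\eta$ is small enough in terms of $N,\Lambda,K$, then

$$E(x^N)\le\Big(1-\frac{N\eta}{K^2}+4N^2\eta^2\Lambda^4\Big)E(x^0)\le\Big(1-\frac\eta{2K^2}\Big)^NE(x^0).$$

Inside the block the energy grows by a factor of at most $(1+2N\eta\Lambda^2)^2$. For small $\eta$, this is at most $2(1-\eta/(2K^2))^N$. Repeating the argument on successive blocks proves (4). ∎

**Proposition 3 (Piecewise linear activations).** *Let $r$ have the form (3), and let $\varphi$ have finitely many linear pieces. The following are equivalent.*

*(a) For all biases, $M'$ has at most one equilibrium.*

*(b) $M'$ is well posed.*

*(c) For all biases, $E$ has exactly one stationary point.*

*(d) For some $\eta>0$ and all biases, all gradient descent sequences converge to a common state.*

*Proof.* Theorems 4 and 5 show that (b) implies (c) and (d). Each of these implies (a), because equilibria are stationary and are fixed by gradient descent.

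Assume (a), and suppose that $A(s)v=0$ for some $s\in\mathcal S^m$ and $v\ne0$. Scale $v$ so that every $w_j=(Hv)_j$ is smaller in absolute value than the length of every linear piece. If $w_j\ne0$, the continuous function $z\mapsto(\varphi(z+w_j)-\varphi(z))/w_j$ attains both endpoints of $\mathcal S$, so it equals $s_j$ at some point $c_j$. If $w_j=0$, choose $c_j$ arbitrarily.

With this $c$ we have $r(v)=r(0)$, and a suitable $b$ makes both vanish. This contradicts (a). So every $A(s)$ is invertible, and compactness gives (5) for some $K$. ∎

### A.4 Sharpness

In this section the decoder is zero, so the output vertex decouples from the loop. Our examples use the same map on all $L$ edges. A state with $x_1=\dots=x_L$ then keeps this form and evolves as in the case $L=1$. It is therefore enough to construct trajectories for $L=1$.

**Theorem 6 (Formal version of Theorem 3).** *Fix $L\ge1$.*

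*(i) For $K\ge15$, let $\mathcal C_K$ be the class of loops of $L$ standard ReLU layers with $\Lambda\le11$ and sensitivity at most $K$. For every $\eta\ge15/K$, some network in $\mathcal C_K$ of width at most four has a nonconvergent gradient descent sequence. If also $\eta\le1/50$, an open set of initializations is attracted to a cycle of positive energy.*

*(ii) Let $0<\epsilon\le1/2$. The smallest $k$ for which some step size gives $E(x^k)\le\epsilon E(x^0)$ and $x^j\to x^*$, for all networks in $\mathcal C_K$ and all initializations, is $\Theta(K^3\log(1/\epsilon))$. The implied constants are absolute.*

*(iii) For $1/\sqrt2<q<1$, there is a loop of $C^\infty$ $q$-Lipschitz maps of $\mathbb R^2$, with bounded derivatives of every positive order, on which every $\eta>0$ has an unbounded gradient descent sequence. For $q<1/\sqrt2$, every $0<\eta<(1-2q^2)/9$ gives global linear convergence on every loop of $C^1$ $q$-Lipschitz maps.*

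*Proof of (i).* *The network.* Suppose first that $\eta\le1/50$. Let $\omega=(1+3\eta+2\eta^3)/(2-\eta)$, which lies in $(\frac12,1)$. Use the map $x\mapsto W\,\mathrm{ReLU}(x)+b$, where

$$W=\begin{pmatrix}0&0&0&0\\ 1/\omega&1-\eta&0&0\\ 2\eta/\omega&1&0&0\\ (2-2\eta)/\omega&0&2+\eta&0\end{pmatrix}.$$

Forward substitution gives, entrywise,

$$0\le(I-W)^{-1}\le\frac1\eta\begin{pmatrix}1&0&0&0\\2&1&0&0\\3&1&1&0\\13&3&3&1\end{pmatrix}.$$

Frobenius norms give $\|W\|<6$ and $\|(I-W)^{-1}\|<15/\eta\le K$. Group the $j$-th units of all layers into one block. Proposition 1(ii), with $\Gamma=W$, shows that the loop belongs to $\mathcal C_K$.

*The cycle.* Let

$$g=(1,\,0,\,\eta,\,-\eta),\qquad x^+=\Big(\eta\omega,\ 1,\ \frac{\eta^2}{2+\eta},\ 1\Big),\qquad x^-=x^+-\eta g .$$

The slopes are $(1,1,1,1)$ at $x^+$ and $(0,1,0,1)$ at $x^-$, and no coordinate of either state is zero. Direct multiplication gives

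$$W\big(\mathrm{ReLU}(x^+)-\mathrm{ReLU}(x^-)\big)=(0,\ \eta,\ 2\eta^2,\ 2\eta-\eta^2).$$

We can therefore choose $b$ so that

$$r(x^-)=(-1,\,-1,\,-\eta,\,\eta),\qquad r(x^+)=(\eta-1,\ -1-\eta,\ -\eta-\eta^2,\ -\eta).$$

The second and fourth entries of $W^\top r(x^-)$ are $-1$ and $0$, so $\nabla E(x^-)=-g$. By the choice of $\omega$,

$$W^\top r(x^+)=(\eta-2,\ -1-\eta,\ -2\eta-\eta^2,\ 0),$$

so $\nabla E(x^+)=g$. Thus gradient descent exchanges $x^+$ and $x^-$.

*Attraction.* Near this cycle, two steps on the full network form an affine map with linear part $(I-\eta A_-^\top A_-)(I-\eta A_+^\top A_+)$. The Jacobians $A_\pm$ are invertible, and $\eta\|A_\pm\|^2<49/50$. Both factors thus have norm less than one.

*Larger steps.* For $1/50<\eta\le2$, take $W=\left(\begin{smallmatrix}0&0\\w&0\end{smallmatrix}\right)$, with $w\in[0,10]$ chosen so that $\eta\|I-W\|^2=2$. Both $\Lambda$ and the sensitivity are at most $11$. Choose $b$ so that the equilibrium has positive coordinates. Near it the iteration is affine with an eigenvalue $-1$, which gives cycles of period two. For $\eta>2$, the iteration diverges already with $W=0$. ∎

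*Proof of (ii).* The upper bound is Theorem 5(i) with $\eta=1/(300\cdot11^3K)$. For the lower bound, (i) forces $\eta<15/K$. The loop with scalar map $x\mapsto(1-1/K)\,\mathrm{ReLU}(x)$ belongs to $\mathcal C_K$. Starting from $x^0=1$, it has

$$E(x^k)=(1-\eta/K^2)^{2k}E(x^0)\ge(1-15/K^3)^{2k}E(x^0).$$

This requires $k=\Omega(K^3\log(1/\epsilon))$. ∎

*Proof of (iii).* *The map.* Identify $\mathbb R^2$ with $\mathbb C$, and put $a=(1+i)/2$. Fix $0<\delta<1/4$ with $1/\sqrt2+3\delta\le q$. Choose a smooth function $\psi:[0,\infty)\to[0,1]$ that equals one on some interval $[0,2\varrho]$ with $\varrho>0$, vanishes on $[\delta,\infty)$, and satisfies $|t\psi'(t)|\le\delta$. A slowly varying function of $\log t$ has these properties. Define

$$\phi(x)=\bar a\,x+\sum_{p\in\mathbb Z+i\mathbb Z}\psi(|x-p|)\Big(i(x-p)-\tfrac12(x-p)^2\Big).$$

The summands have disjoint supports and their sum is periodic, so all derivatives of positive order are bounded. At $x=p+w$ with $|w|\le\delta$, the Jacobian is multiplication by $(1-\psi)\bar a+\psi a-\psi w$, plus a rank-one term of norm at most $2\delta$. Elsewhere it is multiplication by $\bar a$. Hence $\phi$ is $q$-Lipschitz.

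*An unbounded sequence.* On the disc $D_p=\{p+w:|w|\le\varrho\}$ we have $r=ap+\bar aw+w^2/2$ and $\nabla E=(a+\bar w)\,r$. The gradient descent map is therefore

$$F(p+w)=\lambda p-\eta ap\,\bar w+h(w),\qquad\lambda=1-i\eta/2,$$

where $h$ is continuous and does not depend on $p$. Note that $|\lambda|>1$.

If $|p|$ is large and $|y-\lambda p|\le1$, the map

$$w\mapsto\overline{\big(\lambda p-y+h(w)\big)/(\eta ap)}$$

sends the disc $|w|\le\varrho$ into itself. By Brouwer's theorem it has a fixed point, which means that $y\in F(D_p)$. Thus $F(D_p)\supset D_{p'}$, where $p'$ is a lattice point nearest to $\lambda p$. For large $|p|$ we also have $|p'|\ge|p|+1$.

Iterating gives lattice points with $|p_k|\to\infty$ and $F(D_{p_k})\supset D_{p_{k+1}}$. The sets $\{x:F^k(x)\in D_{p_k}\text{ for }0\le k\le N\}$ are nonempty, compact and nested. Any point of their intersection starts an unbounded sequence.

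*Below the threshold.* For a loop of $q$-Lipschitz maps, $S$ is $q$-Lipschitz. One step changes $r$ into $r^+=r-\eta\bar AA^\top r$, where $A$ is the Jacobian of $r$ and $\bar A$ is its average along the step. Both matrices are within $q$ of $I$.

Write $A^\top r=r+u+v$ and $\bar A^\top r=r+u-v$. The parallelogram law gives $\|u\|^2+\|v\|^2\le q^2\|r\|^2$. Hence

$$\langle\bar A^\top r,A^\top r\rangle=\|r+u\|^2-\|v\|^2\ge\|r+u\|^2+\|u\|^2-q^2\|r\|^2\ge(\tfrac12-q^2)\|r\|^2 .$$

As $(1+q)^4<9$, we obtain $\|r^+\|^2\le\big(1-\eta(1-2q^2)+9\eta^2\big)\|r\|^2$. The factor is less than one for the stated step sizes, and (6) gives linear convergence of the states. ∎
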